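# Q-CoPS: Minimax-Optimal Cross-Task Experience Sharing via Quantile Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM agent that reuses past experiences must choose its prompt without knowing where its pretrained model is reliable. The CoPS algorithm of Yang et al. (2024) penalizes distribution shift as measured by a decoder. Its guarantee grows with both the decoder's error and the context length. We propose Q-CoPS, which scores each candidate prompt distribution by a lower quantile of a reweighted ensemble. Under the same assumptions, with probability $1-\delta$ over the pretraining corpus and the test task, its suboptimality is at most a constant times

$$\left[\min\Big\{\frac{C^2}{\sqrt\delta},\frac1\delta\Big\}\sqrt{\frac{\log(8N/\delta)}{n}}+C^2\sqrt{\frac{\epsilon_{\rm real}}{\delta}}\right]\sqrt{1+\chi^2}.$$

Here $n$ is the corpus size, $N$ the covering number, $\epsilon_{\rm real}$ the capacity error, $C$ the decoder coefficient, and $\chi^2$ the shift of the best candidate. For $\delta\le1/16$ and $N\ge\delta^{-2}$, we prove a lower bound that matches up to an absolute constant. Thus the cost of a poor decoder saturates in the estimation error, but not in the capacity error. We also determine the optimal task-averaged rate and improve the online guarantee.

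## 1 Introduction

Agents built on large language models (LLMs) often improve when trajectories from earlier tasks are placed in their prompts. Choosing those trajectories carries a risk: a prompt may look valuable only because the model rarely saw anything like it. Yang et al. (2024) formalized this problem and proposed CoPS. It subtracts from the predicted reward a penalty based on the $\chi^2$-divergence to a *decoder*, which approximates the law of pretraining prompts within a factor $C^2$.

For context length $T$, the proof of their main theorem shows that, with probability $1-2/T$ over the corpus and the test task,

$$\mathrm{Gap}=O\Big(C^2\,T^{3/2}\sqrt{\log(NT)/n+\epsilon_{\rm real}}\Big)\cdot\sigma^*,\tag{1}$$

where $\sigma^*=\sqrt{1+\chi^2}$ measures the shift of the best candidate. The factor $C^2$ is the main concern. A decoder that misjudges each experience by a fixed factor has a coefficient exponential in $T$, and (1) then requires an exponentially large corpus. This raises a question:

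> *How well can an agent select experiences, and how much does the decoder's accuracy matter?*

We answer it with Q-CoPS (Quantile CoPS). Our contributions are the following.

- **A stronger guarantee.** At the same confidence, Theorem 4.3 replaces (1) by
$$O\Big(\min\{C^2\sqrt T,\ T\}\sqrt{\log(NT)/n}+C^2\sqrt{T\epsilon_{\rm real}}\Big)\cdot\sigma^*.$$
This always saves a factor of order $T$, and the estimation term stays bounded as $C\to\infty$. A well-specified model class needs no decoder at all.

- **A matching lower bound.** Theorem 4.4 shows that the joint dependence on $n,N,\delta,C,\epsilon_{\rm real}$ and $\sigma^*$ is optimal. Proposition 4.5 shows that no rule seeing the corpus only through the maximum likelihood model can attain this rate. This includes CoPS with any penalty.

- **Averaged and online guarantees.** Theorem 4.6 gives the optimal rate for the gap averaged over tasks, and shows that (1) cannot be read as a bound on that average. Corollary 4.7 improves the stated online bound of CoPS by a factor of order at least $T^{3/2}$.

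**Notations.** We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$, and $\chi^2(p,p')=\sum p^2/p'-1$, which is infinite unless $p\ll p'$. Logarithms are natural. The letter $c$ denotes a positive absolute constant that may change between statements.

## 2 Related Work

### 2.1 LLM Agents and Experience Selection

Recent studies of experience reuse include Ferraz et al. (2026) and Shen et al. (2026). Zhu et al. (2026) analyze retrieval-based in-context learning as domain adaptation. We work in the model of Yang et al. (2024), which builds on the pretraining framework of Lin et al. (2023). We know of no later improvement of (1), and of no earlier lower bound in this model.

### 2.2 Pessimism in Offline Decision-Making

Our problem is an offline contextual bandit with an unknown logging policy. Pessimism gives single-policy coverage guarantees in tabular and linear models (Rashidinejad et al., 2021; Jin et al., 2021). For general classes, version-space methods do the same for the value *averaged* over contexts (Xie et al., 2021; Liu et al., 2026). Lee et al. (2026) give a lower bound for offline policy learning under mean-squared misspecification.

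The closest per-context result is that of Huang et al. (2025), building on Huang et al. (2024). They show that $\chi^2$-regularization is optimal at a fixed prompt, given access to the exact reference policy and tuning based on the model error at that prompt. Exact access corresponds to $C=1$ here. We determine the per-context rate for every $C$, for arbitrary classes and without knowing the error at the test context.

### 2.3 Reweighting and Learning under Distribution Shift

Our reweighting is the classical multiplicative update (Littlestone and Warmuth, 1994; Clarkson, 1995), followed by an online-to-batch conversion (Cesa-Bianchi et al., 2004). Quantiles over models appear as confidence bounds in Kaufmann et al. (2012).

Goldwasser et al. (2020) use unlabeled points and consistent hypotheses to decide where a classifier should abstain under arbitrary shift. They show that sample complexity then becomes quadratic in the inverse error. Our change from $\delta^{-1/2}$ to $\delta^{-1}$ is an analogous effect.

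## 3 Methodology

### 3.1 Preliminary

We use the bandit model of Yang et al. (2024). States and actions are sentences, so they range over countable sets. The reward $r(s,a)\in[0,1]$ is known. Throughout, $n,T\ge2$.

**Corpus.** A task $M$ is drawn from a prior. Given $M$, the states $s_1,\dots,s_T$ are i.i.d. from $\mathbb P_0^M$. A context algorithm draws $a_t\sim\mathrm{Alg}^C(\cdot|\mathcal T_{t-1},s_t)$, where the prompt $\mathcal T_t$ lists the experiences $(s_i,a_i,r(s_i,a_i))_{i\le t}$. Let $\mathbb P^M_t$ be the law of $\mathcal T_t$.

An expert supplies labels $\bar a_t\sim\mathrm{Alg}^E(\cdot|M,\mathcal T_{t-1},s_t)$. The corpus consists of $n$ independent records $(\mathcal T_{T-1},s_T,\bar a_1,\dots,\bar a_T)$. The posterior average $\overline{\mathrm{Alg}^E}(\cdot|\mathcal T_{t-1},s_t)$ is the conditional law of $\bar a_t$ given $(\mathcal T_{t-1},s_t)$. The LLM class is $\{\mathrm{Alg}_\theta:\theta\in\Theta\}$.

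**Selection.** A fixed memory bank determines a finite set $\mathcal P$ of candidates. Each $P\in\mathcal P$ maps a state $s$ to a distribution $P(\cdot|s)$ over prompts of length $T-1$. Define

$$f(\mathcal T,s)=\mathbb E_{a\sim\overline{\mathrm{Alg}^E}(\cdot|\mathcal T,s)}\,r(s,a),\qquad V(P,s)=\mathbb E_{\mathcal T\sim P(\cdot|s)}f(\mathcal T,s).$$

Define $f_\theta$ and $V_\theta$ in the same way from $\mathrm{Alg}_\theta$.

A fresh pair $(M,s)$ is drawn, and the agent sees $s$ and selects $\hat P\in\mathcal P$. With $P^{*,s}\in\arg\max_PV(P,s)$, put

$$\mathrm{Gap}=V(P^{*,s},s)-V(\hat P,s),\qquad \mathrm{SubOpt}=\mathbb E[\mathrm{Gap}\mid\text{corpus}].$$

**Shift.** The agent does not know $\mathbb P^M_t$, but has a decoder $\mathrm{Dec}_t(\cdot|s)$. The true and decoded shifts are

$$\sigma(P)=\sqrt{1+\chi^2\big(P(\cdot|s),\mathbb P^M_{T-1}\big)},\qquad d(P,s)=\sqrt{1+\chi^2\big(P(\cdot|s),\mathrm{Dec}_{T-1}(\cdot|s)\big)}.$$

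We suppress the dependence of $\sigma$ on $(M,s)$ and write $\sigma^*=\sigma(P^{*,s})$.

**Cover.** Let $\rho=(nT)^{-2}$. Fix $N\ge2$ and a set $\Theta_0\subseteq\Theta$ of size at most $N$ with the following property. Each $\theta\in\Theta$ has some $\theta_0\in\Theta_0$ such that $|\log\mathrm{Alg}_\theta-\log\mathrm{Alg}_{\theta_0}|\le\rho$ on all inputs and actions.

### 3.2 Proposed Method

Like CoPS, our method takes as inputs the constants $\epsilon_{\rm real}$ and $C$ defined in Section 4.1. Given $\delta\in(0,1)$, set

$$\kappa=C^4,\quad \iota=\frac{\log(8N/\delta)}n,\quad R=132\iota+7\epsilon_{\rm real},\quad q=\frac\delta{12},\quad m=\Big\lceil\frac{12\log(2N)}\delta\Big\rceil.$$

**Model Ensemble.** Let $\hat E(\theta)$ be the average of $(f_\theta(\mathcal T_{T-1},s_T)-r(s_T,\bar a_T))^2$ over the first $\lceil n/2\rceil$ records. We keep

$$\hat\Theta=\Big\{\theta\in\Theta_0:\hat E(\theta)\le\min_{\Theta_0}\hat E+33\iota+2\epsilon_{\rm real}\Big\}.\tag{2}$$

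From the remaining records we use only the final states, denoted $s^1,\dots,s^{\lfloor n/2\rfloor}$.

**Quantile Pessimism.** Taking the minimum over $\hat\Theta$ at each state is too conservative, because a different model may be wrong at every state. For a distribution $\nu$ on $\hat\Theta$, we use instead

$$Q_\nu(P,s)=\max\big\{u:\nu\{\theta:V_\theta(P,s)<u\}\le q\big\},$$

$$\pi_\nu(s)\in\arg\max_{P\in\mathcal P}\ Q_\nu(P,s)-b\,d(P,s),\qquad b=C\sqrt{2\epsilon_{\rm real}/\delta}.\tag{3}$$

The decoder penalty now accounts only for the capacity error. Candidates with $d=\infty$ always receive score $-\infty$, and ties are broken in a fixed order.

**Reweighting.** A quantile may ignore the correct model. We say that $\theta$ *objects* at $(\nu,s)$ if $V_\theta(\pi_\nu(s),s)<Q_\nu(\pi_\nu(s),s)$. Doubling the weights of objecting models ensures that no model objects often. This step needs no labels.

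**Algorithm 1 (Q-CoPS).**

1. Compute $\hat\Theta$ by (2).
2. If $\kappa\le1/\delta$, let $\tilde\theta$ minimize $\hat E$ on $\Theta_0$. Return a maximizer of $V_{\tilde\theta}(P,s)-C\sqrt{2R/\delta}\,d(P,s)$.
3. Otherwise give each $\theta\in\hat\Theta$ weight $1$. For $j=1,\dots,m$, let $\nu_j$ be the normalized weights, and then double the weight of every model that objects at $(\nu_j,s^j)$.
4. Draw $J$ uniformly from $[m]$ and return $\pi_{\nu_J}(s)$.

If Step 3 is reached and $m>\lfloor n/2\rfloor$, return any candidate. Step 2 is the CoPS rule with a different estimator and a smaller penalty. Steps 3 and 4 are what limit the cost of a poor decoder.

## 4 Theoretical Framework of Quantile Experience Selection

### 4.1 LLM Pretraining

We keep the two assumptions of Yang et al. (2024).

**Assumption 4.1** (Lin et al., 2023). There are $\theta^*\in\Theta$ and $\epsilon_{\rm real}\ge0$ such that, for every $t\in[T]$, under the law of a record,

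$$\log\mathbb E\left[\frac{\overline{\mathrm{Alg}^E}(\bar a_t|\mathcal T_{t-1},s_t)}{\mathrm{Alg}_{\theta^*}(\bar a_t|\mathcal T_{t-1},s_t)}\right]\le\epsilon_{\rm real}.$$

**Assumption 4.2** (Yang et al., 2024). There is $C\ge1$ such that, for all $t\in[T]$, all $M$, and all $s$ in the support of $\mathbb P_0^M$,

$$C^{-2}\,\mathbb P^M_{t-1}\le\mathrm{Dec}_{t-1}(\cdot|s)\le C^2\,\mathbb P^M_{t-1}.$$

### 4.2 Guarantees for the Offline Setting

Define

$$\varepsilon(\delta)=\sqrt{\frac1\delta\left[\min\Big\{C^4,\frac1\delta\Big\}\frac{\log(8N/\delta)}n+C^4\epsilon_{\rm real}\right]}.$$

**Theorem 4.3.** Suppose Assumptions 4.1 and 4.2 hold. With probability at least $1-\delta$ over the corpus, $(M,s)$ and $J$, Algorithm 1 satisfies

$$V(P,s)-V(\hat P,s)\le83\,\varepsilon(\delta)\,\sigma(P)\qquad\text{for all }P\in\mathcal P.$$

In particular, $\mathrm{Gap}\le83\,\varepsilon(\delta)\sigma^*$.

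*Proof.* See Appendix A.1. ∎

In the lower bounds, a *selector* is any randomized rule that sees the corpus and the test state. It may know every part of the instance except the context and expert algorithms.

**Theorem 4.4.** Let $n,T\ge2$, $C\ge1$, $\epsilon_{\rm real}\ge0$, $K\ge3$, $0<\delta\le1/16$ and $N\ge\delta^{-2}$. For every selector there is an instance with two candidates, satisfying both assumptions, on which with probability greater than $\delta$,

$$\sigma^*=\sqrt K\qquad\text{and}\qquad\mathrm{Gap}\ge c\min\{1,\varepsilon(\delta)\sigma^*\}.$$

*Proof.* See Appendix A.2. ∎

The two theorems have several consequences.

- **Comparison with CoPS.** Taking $\delta=2/T$ gives the improvement stated in Section 1. For general $\delta$, the bound depends on $T$ only through the resolution of the cover. It does not depend on $|\mathcal P|$.
- **A threshold for the decoder.** The decoder improves the order of the estimation term only when $C^4\ll1/\delta$. The capacity term pays the full factor $C^2$ under every algorithm.
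- **Selection without a decoder.** If $f=f_{\theta^*}$ on all inputs, run Steps 1, 3 and 4 with $\epsilon_{\rm real}=0$ and delete $d$ from (3). The same proof gives $\mathrm{Gap}\le83\,\delta^{-1}\sqrt\iota\,\sigma^*$ with probability $1-\delta$, without Assumption 4.2.

CoPS sees the corpus only through the maximum likelihood estimate

$$\hat\theta\in\arg\max_{\theta\in\Theta}\sum_{i=1}^n\sum_{t=1}^T\log\mathrm{Alg}_\theta(\bar a^i_t|\mathcal T^i_{t-1},s^i_t).$$

Every such rule loses both $C^2$ and $\sqrt T$, so our further use of the corpus is necessary.

**Proposition 4.5.** Let $N$ exceed a sufficiently large absolute constant, and let $n\ge\log_2N$, $T\ge2$, $C\ge1$, $K\ge3$ and $0<\delta\le1/16$. Suppose a selector depends on the corpus only through $\hat\theta$. Then there is an instance satisfying both assumptions with $\epsilon_{\rm real}=0$ on which, with probability greater than $\delta$,

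$$\sigma^*=\sqrt K\qquad\text{and}\qquad\mathrm{Gap}\ge c\min\Big\{1,\ C^2\sqrt{\frac{T\log N}{n\delta}}\,\sigma^*\Big\}.$$

*Proof.* See Appendix A.3. ∎

We next consider the average over test tasks. Put

$$\bar\varepsilon=\sqrt{\iota+\kappa\epsilon_{\rm real}},\qquad \varepsilon_0=\sqrt{\log(N)/n+\kappa\epsilon_{\rm real}}.$$

These have the same order for fixed $\delta$.

**Theorem 4.6.** (a) Under both assumptions, there is a selector using only the inputs of Algorithm 1 such that, with probability at least $1-\delta$ over the corpus,

$$\mathrm{SubOpt}\le164\min\Big\{\bar\varepsilon\sqrt{\mathbb E(\sigma^*)^2},\ (\bar\varepsilon\,\mathbb E\sigma^*)^{2/3}\Big\}.$$

(b) Let $N\ge256$ and $\Gamma\ge4$. For every selector, each of the following holds on some instance satisfying both assumptions:

- $\mathbb E(\sigma^*)^2\le\Gamma^2$, and $\mathrm{SubOpt}\ge c\min\{1,\Gamma\varepsilon_0\}$ with probability at least $1/20$.
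- $\mathbb E\sigma^*\le\Gamma$, and $\mathrm{SubOpt}\ge c\min\{1,(\Gamma\varepsilon_0)^{2/3}\}$ with probability at least $1/20$.

*Proof.* See Appendix A.4. ∎

When $\epsilon_{\rm real}=0$, the first rate in (a) has the familiar form of version-space pessimism (Xie et al., 2021).

Part (b) explains our reading of (1). Yang et al. display their theorem as a bound on $\mathrm{SubOpt}$ that is linear in $\mathbb E\sigma^*$. However, the high-probability event in their proof depends on the test task, so the proof yields (1). The displayed form fails for every selector. Indeed, fix $T>40$, $N=256$, $C=2$ and $\Gamma=4$, and take $\epsilon_{\rm real}=1/n$. It would give $O(n^{-1/2})$ with probability $1-2/T$, whereas (b) gives $\Omega(n^{-1/3})$ with probability $1/20$.

### 4.3 Guarantees for the Online Setting

At round $t\in[T]$, a fresh pair $(M_t,s_t)$ arrives. The candidates produce prompts of length $t-1$ and may depend on the agent's history. Define $\mathrm{Gap}_t$ and $\sigma_t^*$ as before, with reference law $\mathbb P^{M_t}_{t-1}$.

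In round $t$ we run Algorithm 1 with the labels at position $t$, failure probability $\delta/T$, and a new block of $m$ held-out states. If Step 3 is reached and there are fewer than $Tm$ held-out states in total, we select arbitrarily.

**Corollary 4.7.** Under both assumptions, with probability at least $1-\delta$,

$$\sum_{t=1}^T\mathrm{Gap}_t\le83\,\varepsilon(\delta/T)\sum_{t=1}^T\sigma^*_t.$$

*Proof.* See Appendix A.5. ∎

At $\delta=2/T$, the coefficient of $\sum_t\sigma_t^*$ has order

$$\min\{C^2T,T^2\}\sqrt{\log(NT)/n}+C^2T\sqrt{\epsilon_{\rm real}}.$$

The coefficient stated by Yang et al. has order $C^2T^{5/2}\sqrt{\log(NT)/n+\epsilon_{\rm real}}$.

## 5 Conclusion, Limitation and Future Work

We determined the minimax per-task error of experience selection in the CoPS model, up to an absolute constant. A reweighted ensemble controls the estimation error however poor the decoder is. The decoder's accuracy remains essential for the capacity error.

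Our results are statistical. Q-CoPS needs access to the corpus and enumerates a cover of the model class, so it is not computationally efficient in general. The lower bound assumes $N\ge\delta^{-2}$, and we do not claim that the online bound is optimal. Natural next steps are to implement the reweighting with a training oracle and to find the optimal online rate.

## A Additional Details in Section 4

### A.1 Proof of Theorem 4.3

For a pair $(M,s)$, define

$$h_\theta^2=\mathbb E_{\mathcal T\sim\mathbb P^M_{T-1}}\big(f_\theta(\mathcal T,s)-f(\mathcal T,s)\big)^2,\qquad e(\theta)=\mathbb E_{M,s}h_\theta^2.$$

Given $M$, the state $s_T$ is independent of $\mathcal T_{T-1}$. Hence $e(\theta)$ is the mean squared error of $f_\theta$ on a record. Cauchy–Schwarz and Assumption 4.2 give

$$|V_\theta(P,s)-V(P,s)|\le h_\theta\,\sigma(P),\qquad C^{-1}\sigma(P)\le d(P,s)\le C\sigma(P).\tag{4}$$

We use the first inequality only when $\sigma(P)<\infty$.

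Since $r\in[0,1]$, the difference $|f_{\theta^*}-f|$ is at most the total variation distance between the two action laws. Pinsker's inequality, Jensen's inequality and Assumption 4.1 therefore give $e(\theta^*)\le\epsilon_{\rm real}/2$.

Let $\theta^\circ\in\Theta_0$ cover $\theta^*$. Their action laws are within total variation $1-\exp(-\rho)\le\rho$. Thus

$$e(\theta^*)\le\epsilon_{\rm real}/2,\qquad\|f_{\theta^\circ}-f_{\theta^*}\|_\infty\le\rho,\qquad e(\theta^\circ)\le\epsilon_{\rm real}+2\rho^2.\tag{5}$$

We need two lemmas. The first is a standard least-squares estimate.

**Lemma A.1.** With probability at least $1-\delta/4$, we have $\theta^\circ\in\hat\Theta$ and $e(\theta)\le R$ for all $\theta\in\hat\Theta$.

*Proof.* Write $x=(\mathcal T_{T-1},s_T)$ and $y=r(s_T,\bar a_T)$, so that $\mathbb E[y|x]=f(x)$. The variable

$$Z_\theta=(f_\theta(x)-y)^2-(f(x)-y)^2$$

satisfies $|Z_\theta|\le1$, $\mathbb EZ_\theta=e(\theta)$ and $\mathbb EZ_\theta^2\le4e(\theta)$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,

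$$\mathbb E\exp(-Z_\theta/8)\le\exp(-e(\theta)/16),\qquad\mathbb E\exp(Z_\theta/8)\le\exp(3e(\theta)/16).$$

Let $\bar Z_\theta$ be the average over the first $\lceil n/2\rceil$ records. Chernoff's bound and a union bound show that, with probability at least $1-\delta/4$,

$$e(\theta)/2-16\iota\le\bar Z_\theta\le3e(\theta)/2+16\iota\qquad\text{for all }\theta\in\Theta_0.$$

By (5) and $3\rho^2\le\iota$, we get $\bar Z_{\theta^\circ}\le\frac32\epsilon_{\rm real}+17\iota$. Also $\min_\theta\bar Z_\theta\ge-16\iota$. Differences of $\bar Z$ equal differences of $\hat E$, so $\theta^\circ\in\hat\Theta$.

Finally, each $\theta\in\hat\Theta$ satisfies

$$e(\theta)/2\le16\iota+\bar Z_{\theta^\circ}+33\iota+2\epsilon_{\rm real}\le66\iota+\tfrac72\epsilon_{\rm real}.\qquad∎$$

**Lemma A.2.** Condition on the first $\lceil n/2\rceil$ records. Each fixed $\theta\in\hat\Theta$ objects at $(\nu_J,s)$ with probability at most $\delta/4$.

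*Proof.* By the definition of $Q_\nu$, the objecting models hold at most a fraction $q$ of the weight. The final total weight is therefore at most $N(1+q)^m$. If $\theta$ objects $k$ times, its final weight is $2^k$. Hence, for every sequence of states,

$$\frac km\le\frac{(\log N)/m+q}{\log2}\le\frac{\delta}{6\log2}\le\frac\delta4.$$

The distribution $\nu_j$ depends only on $s^1,\dots,s^{j-1}$, so $(\nu_j,s)$ and $(\nu_j,s^j)$ have the same law. The required probability thus equals $\mathbb E[k/m]$. ∎

*Proof of Theorem 4.3.* The claim is trivial when $\sigma(P)=\infty$, so consider $P$ with $\sigma(P)<\infty$. In Cases 1 and 2 below, the selected candidate then has finite $d$ and $\sigma$. We work on the event of Lemma A.1 and omit the argument $s$.

**Case 1: $\kappa\le1/\delta$.** Put $b'=C\sqrt{2R/\delta}$. By Markov's inequality, $h_{\tilde\theta}\le b'/C$ except with probability $\delta/2$. On this event, (4) and the selection rule give

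$$V(\hat P)\ge V_{\tilde\theta}(\hat P)-b'd(\hat P)\ge V_{\tilde\theta}(P)-b'd(P)\ge V(P)-2b'C\sigma(P).$$

Since $\kappa R/\delta\le132\,\varepsilon(\delta)^2$, we have $2b'C\le33\,\varepsilon(\delta)$.

**Case 2: $\kappa>1/\delta$ and $m\le\lfloor n/2\rfloor$.** Each of the following events fails with probability at most $\delta/4$:

1. $\theta^\circ$ does not object at $(\nu_J,s)$. This follows from Lemma A.2.
2. $h_{\theta^*}^2\le2\epsilon_{\rm real}/\delta$. This follows from (5) and Markov's inequality.
3. $\mathbb E_{\theta\sim\nu_J}h_\theta^2\le4R/\delta$. This follows from Markov's inequality, since $\nu_J$ is supported on $\hat\Theta$ and is independent of $(M,s)$.

Suppose all three hold, and put $\gamma=\sqrt{48R}/\delta$. Event 3 implies $\nu_J\{h_\theta>\gamma\}\le q$. By (4), the models with $V_\theta(P)<V(P)-\gamma\sigma(P)$ therefore have mass at most $q$. Hence

$$Q_{\nu_J}(P)\ge V(P)-\gamma\sigma(P).\tag{6}$$

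It follows that

$$\begin{aligned}
V(\hat P)&\ge V_{\theta^*}(\hat P)-b\,d(\hat P)&&\text{by event 2 and (4)}\\
&\ge V_{\theta^\circ}(\hat P)-b\,d(\hat P)-\rho&&\text{by (5)}\\
&\ge Q_{\nu_J}(\hat P)-b\,d(\hat P)-\rho&&\text{by event 1}\\
&\ge Q_{\nu_J}(P)-b\,d(P)-\rho&&\text{by (3)}\\
&\ge V(P)-(\gamma+bC+\rho)\sigma(P)&&\text{by (4), (6) and }\sigma\ge1.
\end{aligned}$$

Because $\kappa>1/\delta$, we have $R/\delta^2\le132\,\varepsilon(\delta)^2$, and so $\gamma\le80\,\varepsilon(\delta)$. Also $bC\le\sqrt2\,\varepsilon(\delta)$ and $\rho\le\varepsilon(\delta)$. None of the events depends on $P$, so the bound holds for all candidates at once.

**Case 3: $\kappa>1/\delta$ and $m>\lfloor n/2\rfloor$.** Here $n<2m\le24\log(8N/\delta)/\delta$. Thus $\varepsilon(\delta)^2>1/24$, and the claimed bound exceeds $1$. ∎

If $f=f_{\theta^*}$ everywhere, then (5) holds with $\epsilon_{\rm real}=0$, and the first line of the chain holds without a penalty. Deleting all terms containing $d$ proves the decoder-free statement in Section 4.2.

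### A.2 Proof of Theorem 4.4

All our lower bounds use one template, with parameters $w\in(0,1]$, $K\ge3$ and $\Delta\in(0,1/4]$.

**Tasks.** The actions are $0,1,2$, and $r(s,a)=\mathbf 1\{a=1\}$. Each task has a single state. A known set of *active* states has probability $w$. Put $K_s=K$ on active states and $K_s=3$ elsewhere. Each state has an unknown type, *covered* or *uncovered*. It also has a sign $g(s)$, which is $\pm1$ if $s$ is active and $0$ otherwise.

**Prompts.** The context algorithm and the decoder draw the first action as below, and play $0$ afterwards.

| | $a_1=1$ | $a_1=2$ | $a_1=0$ |
|---|---|---|---|
| covered state | $1/K_s$ | $1/K_s$ | remainder |
| uncovered state | $1/K_s$ | $1/(C^4K_s)$ | remainder |
| decoder | $1/K_s$ | $1/(C^2K_s)$ | remainder |

Assumption 4.2 is immediate for $a_1\in\{1,2\}$. Every remainder is at least $1/K_s$, and the decoder's remainder differs from the other two by at most $(C^2-1)/K_s$. So the assumption holds for $a_1=0$ as well.

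The memory bank contains all experiences. For $a\in\{1,2\}$, candidate $P^a$ is the point mass on the prompt with first action $a$.

**Labels.** Let $\mathsf B(u)$ give probability $u$ to action $1$ and $(1-u)/2$ to each other action. The expert plays $\mathsf B(1/2)$ at positions $t<T$. At position $T$ it plays $\mathsf B(1/2+g(s)\Delta\mathbf 1\{a_1=2\})$. Models have the same form, each with its own sign function. We will use

$$\mathrm{KL}\big(\mathsf B(\tfrac12-\Delta)\,\|\,\mathsf B(\tfrac12+\Delta)\big)\le\chi^2\big(\mathsf B(\tfrac12-\Delta),\mathsf B(\tfrac12+\Delta)\big)=\frac{4\Delta^2}{1/4-\Delta^2}\le22\Delta^2.\tag{7}$$

A *mistake* is selecting $P^2$ when $g(s)=-1$, or selecting $P^1$ when $g(s)=1$ and $s$ is covered. Every mistake has $\mathrm{Gap}=\Delta$ and $\sigma^*=\sqrt K$.

**Lemma A.3.** Let $p\in[1/(2\kappa),1/2]$, $N\ge(8/p)^2$, and

$$\Delta^2=\min\Big\{\frac1{16},\frac{K\log N}{704\,nwp^2}\Big\}.$$

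Every selector makes a mistake with probability at least $wp/5$ on some template instance with $|\Theta|=N$ and zero capacity error.

*Proof.* A state is a triple $(z,v,j)$ of independent components. The bit $z\sim\mathrm{Ber}(w)$ indicates whether the state is active, $v\sim\mathrm{Ber}(p)^{\otimes N}$, and $j$ is a uniform tag in $[L]$. Model $\theta\in[N]$ has sign $g_\theta=z(1-2v_\theta)$.

Draw the true $\theta$ uniformly. Independently, make each state covered with probability $p'=p/(1-p)$. It suffices to bound the mistake probability averaged over this random instance.

Consider first an ideal experiment in which the type is redrawn for each of the $n+1$ sampled tasks. It can be coupled with the real experiment so that the two agree unless two tags coincide. Choose $L$ so that this has probability at most $wp/20$.

*Information in the corpus.* In the ideal experiment, the records are i.i.d. given $\theta$. Compare their law with the law obtained from the sign $g=z$. The label distributions differ only when $z=1$, $v_\theta=1$ and $a_1=2$. This event has probability at most

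$$wp(p'+1/\kappa)/K\le4wp^2/K.$$

Mutual information is at most the average KL divergence to any fixed law. By (7),

$$I(\theta;\text{corpus})\le88\,nwp^2\Delta^2/K\le\tfrac18\log N.\tag{8}$$

*A successful selector yields a short list.* Fix the corpus. Let $\phi(v)$ be the probability of selecting $P^1$ at an active test state with vector $v$, averaged over the tag. Put $c_\theta=\mathbb E_v[(v_\theta-p)\phi(v)]$. Given the corpus, $\theta$ and $z=1$, the mistake probability is

$$\mathbb E_v[v_\theta(1-\phi)]+p'\,\mathbb E_v[(1-v_\theta)\phi]=p-\frac{c_\theta}{1-p}.\tag{9}$$

The functions $(v_\theta-p)/\sqrt{p(1-p)}$ are orthonormal and have mean zero. Bessel's inequality gives

$$\sum_\theta c_\theta^2\le p(1-p)\operatorname{Var}\phi\le p/4.$$

Hence the set $U=\{\theta:c_\theta>p/4\}$, which depends only on the corpus, has at most $4/p$ elements. If $\theta\notin U$, then (9) is at least $p/2$.

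*The list often misses.* Let $\alpha=\Pr(\theta\in U)$. If $\theta$ were independent of the corpus, this probability would be at most $4/(pN)\le N^{-1/2}$. Data processing, as in Fano's inequality, gives

$$I(\theta;\text{corpus})\ge\tfrac\alpha2\log N-\log2.$$

Since $N\ge256$, we have $\log2\le\frac18\log N$. Together with (8), this yields $\alpha\le1/2$.

The ideal mistake probability is therefore at least $wp/4$. The real one is at least $wp/4-wp/20=wp/5$. ∎

**Lemma A.4.** Let $\epsilon_{\rm real}>0$ and $\Delta^2=\min\{1/16,\ \kappa K\epsilon_{\rm real}/(22w)\}$. Every selector makes a mistake with probability at least $w/3$ on some template instance that has $|\Theta|=1$ and satisfies Assumption 4.1.

*Proof.* States are pairs $(z,j)$, distributed as above, and the only model has sign $z$. Inactive states are covered. Independently, make each active state either covered with sign $+1$ or uncovered with sign $-1$, with equal probability.

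The model is exact at positions $t<T$. At position $T$, it errs only on an event of probability at most $w/(\kappa K)$. By (7), the left side of Assumption 4.1 is at most $22w\Delta^2/(\kappa K)\le\epsilon_{\rm real}$, for every realization of the types.

At an active test state whose tag is absent from the corpus, either choice is a mistake with conditional probability $1/2$. Taking $L\ge3n$ and averaging over instances proves the claim. ∎

*Proof of Theorem 4.4.* Let $\Lambda=\min\{\kappa,1/\delta\}$. Apply Lemma A.3 with

$$p=\max\{8\delta,1/(2\kappa)\},\qquad w=8\delta/p.$$

Its hypotheses hold because $\delta\le1/16$ and $N\ge\delta^{-2}\ge(8/p)^2$. The mistake probability is at least $8\delta/5$. Since $p\le8/\Lambda$,

$$\Delta^2\ge c\min\{1,K\Lambda\log N/(n\delta)\}.$$

If $\epsilon_{\rm real}>0$, also apply Lemma A.4 with $w=4\delta$. The mistake probability is at least $4\delta/3$, and

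$$\Delta^2\ge c\min\{1,K\kappa\epsilon_{\rm real}/\delta\}.$$

Choose the construction with the larger $\Delta$. As $\log(8N/\delta)\le2\log N$, it has $\Delta\ge c\min\{1,\varepsilon(\delta)\sqrt K\}$. ∎

### A.3 Proof of Proposition 4.5

We add models that overfit the early labels. They win the likelihood comparison and so hide the information in the last label.

**Instances.** Put $k=\lfloor\log_2N\rfloor-1$, $w=8\delta$, $A=(T-1)k/64$, and

$$\Delta^2=\min\{1/16,\ \kappa KA/(44nw)\}.$$

Use the template with one active state $0$ and equally likely inactive, covered states $1,\dots,k$. In instance $+$, state $0$ is covered with sign $+1$. In instance $-$, it is uncovered with sign $-1$.

Each task also carries a hidden fair sign $\xi$. At all positions $t<T$, the expert now plays $\mathsf B((1+\xi)/2)$. Prompts are independent of $\xi$, so the posterior average remains $\mathsf B(1/2)$.

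The class contains the two exact models $\theta_+$ and $\theta_-$, and one extra model for each $u\in\{\pm1\}^k$. Model $u$ agrees with $\theta_+$, except that it predicts $\mathsf B((1+\beta u_j)/2)$ at state $j\ge1$ and positions $t<T$. Here $\beta=\sqrt{k/n}/8$. The class has $2^k+2\le N$ elements.

**Likelihood of the extra models.** Let $S_j$ be the sum of $\xi$ over the records with state $j$, and let $G=\sum_{j=1}^k|S_j|$. With $\mu=n(1-w)/k\ge1/2$, we have

$$\mathbb ES_j^2=\mu,\qquad \mathbb ES_j^4\le\mu+3\mu^2\le5\mu^2.$$

Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt{\mu/5}$, so $\mathbb EG\ge\sqrt{nk/10}$. Replacing one record changes $G$ by at most $2$, so $\operatorname{Var}G\le2n$ by the Efron–Stein inequality. Thus $G\ge\sqrt{nk}/4$ with probability $1-O(1/k)$.

Let $\hat u$ be the extra model of highest likelihood, with ties broken in a fixed order. Its law is the same in both instances. On the preceding event, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ shows that its log-likelihood exceeds that of $\theta_+$ by at least

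$$(T-1)(\beta G-\beta^2n)\ge A.$$

**Likelihood of the exact models.** Let $Y$ be the log-likelihood of $\theta_-$ minus that of $\theta_+$. In instance $+$, we have $\mathbb E\exp(Y)=1$. In instance $-$, (7) gives

$$\mathbb E\exp(Y)\le\exp\big(22nw\Delta^2/(\kappa K)\big)\le\exp(A/2).$$

So $\Pr(Y\ge A)\le\exp(-A/2)$ in both instances. For large $N$, it follows that $\hat\theta=\hat u$ with probability at least $3/4$ in both.

**Conclusion.** Let $\phi$ be the probability that the selector picks $P^1$ at state $0$ when given $\hat u$, averaged over $\hat u$. The mistake probabilities in the two instances are at least $w(\phi-1/4)$ and $w(3/4-\phi)$. One of these is at least $w/4=2\delta$. Substituting $\Delta$ completes the proof. ∎

### A.4 Proof of Theorem 4.6

**Part (a).** Define

$$\Phi(\lambda)=\mathbb E\min\{1,\lambda(\sigma^*)^2\}+\bar\varepsilon^2/\lambda.$$

We prove that $\mathrm{SubOpt}\le82\inf_{\lambda>0}\Phi(\lambda)$. Both stated bounds follow by optimizing $\lambda$, since the minimum inside $\Phi$ is at most $\lambda(\sigma^*)^2$ and at most $\sqrt\lambda\,\sigma^*$. If $\bar\varepsilon\ge1$, then $\Phi\ge1$, so assume $\bar\varepsilon<1$.

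*The selector.* Let $n'=\lfloor n/2\rfloor\ge n/3$. For each integer $i\ge0$, put $\lambda_i=2^{-i}\bar\varepsilon$, $u_i=\bar\varepsilon^2/\lambda_i=2^i\bar\varepsilon$, and

$$\ell^i_\theta(P,s)=\big[V_\theta(P,s)-\lambda_i\,d(P,s)^2/C^2\big]_+\in[0,1].$$

For each $i$, run exponential weights on $\hat\Theta$ for $n'$ rounds, starting from the uniform distribution, with rate $\sqrt{8\log N/n'}$. In round $j$, with weights $\nu_j^i$, define

$$\pi_j^i(s)\in\arg\max_P\mathbb E_{\theta\sim\nu^i_j}\ell^i_\theta(P,s),$$

and charge model $\theta$ the loss $\ell^i_\theta(\pi^i_j(s^j),s^j)$. Let $A_i$ be the average over rounds of the $\nu_j^i$-expected loss.

Choose $i^\dagger$ to maximize $A_i-6u_i$. Only finitely many indices need to be examined, since $A_i\in[0,1]$ and $u_i\to\infty$. At test time, return $\pi^{i^\dagger}_J(s)$ with $J$ uniform in $[n']$.

*Pointwise inequalities.* By (4), (5) and $xy\le x^2+y^2/4$,

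$$V(P,s)\ge\ell^i_{\theta^\circ}(P,s)-\rho-\frac{\kappa h_{\theta^*}^2}{4\lambda_i},\tag{10}$$

$$\ell^i_\theta(P^{*,s},s)\ge V(P^{*,s},s)-2\min\{1,\lambda_i(\sigma^*)^2\}-\frac{h_\theta^2}{4\lambda_i}.\tag{11}$$

For (10), use $h_{\theta^*}\sigma\le\lambda_id^2/C^2+\kappa h_{\theta^*}^2/(4\lambda_i)$ when the loss is positive, and $V\ge0$ otherwise. Inequality (11) is trivial if $\lambda_i(\sigma^*)^2\ge1$. Otherwise use $d^2/C^2\le(\sigma^*)^2$ and $h_\theta\sigma^*\le\lambda_i(\sigma^*)^2+h_\theta^2/(4\lambda_i)$.

*Regret and concentration.* Condition on the first $\lceil n/2\rceil$ records, and suppose the event of Lemma A.1 holds. With at most $N$ experts and losses in $[0,1]$, exponential weights at this rate has regret at most $\sqrt{n'\log N/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So the average loss $A_i^\circ$ of $\theta^\circ$ satisfies $A_i^\circ\ge A_i-2u_i$.

Define $\tilde A_i$ and $\tilde A^\circ_i$ by replacing each summand of $A_i$ and $A_i^\circ$ with its conditional expectation given the earlier rounds. By the Azuma–Hoeffding inequality, each of

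$$A_i\ge\tilde A_i-2u_i,\qquad\tilde A^\circ_i\ge A^\circ_i-2u_i$$

fails with probability at most $\exp(-8n'u_i^2)\le(\delta/8)^{i+1}$. All of them hold except with probability $2\delta/7$.

*Combining the bounds.* Let $W_i$ be the expected value of $\pi^i_J$ on a fresh task, and let $W^*=\mathbb EV(P^{*,s},s)$. By (10) and (5),

$$W_i\ge\tilde A_i^\circ-2u_i\ge A_i-6u_i.$$

By the definition of $\pi^i_j$, (11), and $R\le132\bar\varepsilon^2$,

$$A_i\ge W^*-2\,\mathbb E\min\{1,\lambda_i(\sigma^*)^2\}-35u_i.$$

Hence $W_{i^\dagger}\ge\max_i(A_i-6u_i)\ge W^*-41\inf_i\Phi(\lambda_i)$.

If $\lambda\le\bar\varepsilon$, some $\lambda_i$ lies in $(\lambda/2,\lambda]$, and then $\Phi(\lambda_i)\le2\Phi(\lambda)$. If $\lambda>\bar\varepsilon$, then $\sigma^*\ge1$ gives

$$\Phi(\lambda_0)\le2\,\mathbb E\min\{1,\bar\varepsilon(\sigma^*)^2\}\le2\Phi(\lambda).$$

This proves (a).

**Part (b).** Use Lemma A.3 with $p=1/2$ or Lemma A.4, whichever gives the larger $\Delta$. Then

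$$\Delta\ge c\min\{1,\varepsilon_0\sqrt{K/w}\}.$$

In both constructions, every state with sign $0$ or $+1$ is covered. So $(\sigma^*)^2=K$ on active states and $(\sigma^*)^2=3$ elsewhere.

Moreover, $0\le\mathrm{SubOpt}\le w\Delta$ and $\mathbb E\,\mathrm{SubOpt}\ge w\Delta/10$. Thus $\mathrm{SubOpt}\ge w\Delta/20$ with probability at least $1/20$.

For the first claim, take $w=1$ and $K=\Gamma^2$. For the second, take

$$w=\min\{1,(\Gamma\varepsilon_0)^{2/3}\},\qquad K=\Gamma^2/(4w^2)\ge4.$$

Then $\mathbb E\sigma^*\le\Gamma/2+\sqrt3\le\Gamma$. Also $\varepsilon_0^2K/w\ge1/4$, so $\Delta\ge c$. ∎

### A.5 Proof of Corollary 4.7

Put $\delta'=\delta/T$. If $\kappa>1/\delta'$ and $Tm>\lfloor n/2\rfloor$, then

$$n<2Tm\le24\,T\log(8N/\delta')/\delta'\le24\log(8N/\delta')/\delta'^2.$$

In that case $\varepsilon(\delta')^2>1/24$, and the claim is trivial.

Otherwise, fix a round $t$. Both assumptions hold at position $t$, so (4), (5) and Lemma A.1 apply there. The event of that lemma does not involve the candidates.

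Condition on the first $\lceil n/2\rceil$ records, the earlier held-out blocks, and the history. The candidate maps are now fixed, while block $t$, the index $J$ and the pair $(M_t,s_t)$ are fresh. The proof of Theorem 4.3 therefore gives $\mathrm{Gap}_t\le83\,\varepsilon(\delta')\sigma_t^*$, with total failure probability at most $\delta'$. A union bound over $t$ completes the proof. ∎
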